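# The Minimax Value of Adaptivity in Observational Structure Learning of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning the structure of a Bayesian network with $d$ variables and in-degree at most $k$, when each sample reveals only $l$ variables chosen by the learner. Uniform sampling finds a structure with an $\epsilon$-optimal score from $\widetilde O(d^{k+3}/\epsilon^2)$ samples. Adaptive sampling was known to do better only under gap assumptions. We show that for $k\ge2$, the worst-case value of adaptivity has a threshold in $l$. For $l=k+1$, uniform sampling is minimax optimal up to logarithmic factors, even when the data come from a network of in-degree $k$. For $l=k+2$, we give an algorithm that uses $\widetilde O((1+\Delta^*)d^{k+2}/\epsilon^2)$ samples on every distribution, where $\Delta^*$ is its unknown KL divergence from the model class. This saves a factor of $d$ on every network in the class, with no gap, faithfulness or positivity assumption. We prove a matching lower bound at every level of misfit. We also prove that the saving requires adaptivity: for every fixed $l$, non-adaptive learners need $\widetilde\Omega(d^{k+3}/\epsilon^2)$ samples, even when $\Delta^*=0$.

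## 1. Introduction

In this work, we ask how much a learner can gain by choosing its measurements adaptively when it learns the structure of a Bayesian network. We use the observational setting of Ben-David and Sabato (2022). The learner receives independent copies of a random vector with $d$ coordinates. It cannot intervene, and it sees only $l$ coordinates of each copy. It must output a directed acyclic graph (DAG) of in-degree at most $k$ whose log-likelihood score is within $\epsilon$ of the best possible.

Ben-David and Sabato studied the case $l=k+1$. Their naive algorithm spreads $\widetilde O(d^{k+3}/\epsilon^2)$ samples evenly over the subsets of this size. Their adaptive algorithm, ActiveBNSL, saves up to a factor of $d^3$ on *stable* distributions, in which most of the structure is separated from its competitors by a score gap much larger than $\epsilon$. Without such a gap, its guarantee is that of the naive algorithm. They asked which distributions allow a saving, and what happens when $l>k+1$.

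We answer both questions in the minimax sense. The relevant property of the distribution is its *misfit*, the KL divergence to the closest network of in-degree $k$. The table gives the optimal number of samples, up to logarithmic factors, over distributions of misfit at most $\tau$, for fixed $k\ge2$ and $l$.

| Observation size | Non-adaptive | Adaptive |
|---|---|---|
| $l=k+1$, any $\tau\ge0$ | $d^{k+3}/\epsilon^2$ | $d^{k+3}/\epsilon^2$ |
| $l=k+2$, any $\tau\ge0$ | $d^{k+3}/\epsilon^2$ | $(1+\tau)\,d^{k+2}/\epsilon^2$ |
| $l>k+2$, any $\tau\ge1$ | $d^{k+3}/\epsilon^2$ | $(1+\tau)\,d^{k+2}/\epsilon^2$ |

Thus, adaptivity alone does not improve the worst-case rate, and neither does any constant number of extra measurements per sample. Adaptivity together with one extra measurement saves a factor of $d$ on every network of in-degree $k$.

A main difficulty is that without a gap, it may be impossible to accept or discard any parent set early. Our algorithm, PivotBNSL, therefore estimates the score of every DAG. It uses the extra measurement to compare a candidate parent with a *pivot* candidate on the same samples. An entropy inequality shows that a DAG which fits well cannot have many parents that are both outperformed by many candidates and dissimilar to them. Hence, on average over the DAG, a parent of rank $r$ can be compared with a better pivot at variance roughly $1/r$. The cost of handling $d$ candidates becomes a harmonic sum.

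The difficulty in the lower bounds is that the hard distributions must themselves be networks of in-degree $k$, with no latent variables. We construct networks whose structure matters only on a rare event, which small sets of variables cannot recognize.

**Paper structure.** Section 2 reviews related work, Section 3 fixes notation, and Section 4 states the main theorem. PivotBNSL is described in Section 5 and analyzed in Sections 6 and 7. Sections 8 and 9 prove the lower bounds, and Section 10 discusses what remains open. Two technical lemmas are proved in the appendices.

## 2. Related work

Learning from a few attributes per example goes back to Ben-David and Dichterman (1998). Ben-David and Sabato (2022) introduced it to Bayesian network structure learning. To our knowledge, their $\widetilde O(d^{k+3}/\epsilon^2)$ bound is the best published guarantee without a gap assumption, and no matching lower bound has been published. For exact recovery of undirected models, Dasarathy et al. (2016) gave active algorithms, and Scarlett and Cevher (2017) showed that adaptivity does not improve the minimax rate in several classes.

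With full observations, Höffgen (1993) gave a bound of order $d^2/\epsilon^2$ for score maximization. Brustle et al. (2020) studied learning in total variation, and Ghoshal and Honorio (2017) gave lower bounds for exact recovery. For trees, Bhattacharyya et al. (2021) and Daskalakis and Pan (2021) obtained faster rates when the model is correct. Bhattacharyya et al. write a difference of scores as a difference of conditional mutual informations, and show that small conditional mutual informations are estimated more accurately. We use both ideas, and our Lemma 2 is a two-sided version of their testing theorem.

Paired observations have been used to reduce variance in best-arm identification (Baharav and Tse, 2019; Saad et al., 2023). Our schedule combines the budget of sequential halving (Karnin et al., 2013) with the random pivots of Hoare (1961). In the bandit works, a low variance is a favorable property of the instance. Here we prove that it always holds when the model fits, by a chain-rule argument akin to the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012).

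Our lower bounds use a variant of the private circuits of Ishai et al. (2003), a bandit change of measure (Auer et al., 2002), and Assouad's method (see Tsybakov, 2009). Lemma 14 uses an entropy analogue of the subadditivity theorem of Daskalakis and Pan (2017).

## 3. Setting and Notation

Let $X=(X_1,\dots,X_d)$ have distribution $P$ on $[q]^d$. For $S\subseteq[d]$, let $P_S$ be the law of $X_S$. Logarithms are natural unless marked otherwise. We treat $k,l,q$ as constants, and tildes hide powers of $\log(d/(\epsilon\delta))$, where $\delta$ is the failure probability. We freely use Pinsker's inequality, data processing, and the bounds $\|\sqrt P-\sqrt Q\|_2^2\le \mathrm{KL}(P\|Q)\le\chi^2(P\|Q)$.

A *family* is a pair $f=\langle i,\Pi\rangle$ with $\Pi\subseteq[d]\setminus\{i\}$ and $|\Pi|\le k$. Its *node set* is $\{i\}\cup\Pi$, and $H(f):=H(X_i\mid X_\Pi)$. There are at most $d^{k+1}$ families. Let $\mathcal G$ be the set of DAGs on $[d]$ of in-degree at most $k$, each identified with its $d$ families. The *score* and the *misfit* of $G\in\mathcal G$ are
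$$\mathcal S(G):=-\sum_{f\in G}H(f),\qquad \Delta(G):=-\mathcal S(G)-H(X).$$
By the chain rule, $\Delta(G)$ is the minimum of $\mathrm{KL}(P\|Q)$ over distributions $Q$ that factorize according to $G$. Let $\mathcal S^*:=\max_G\mathcal S(G)$ and $\Delta^*:=\min_G\Delta(G)$. Then $0\le\Delta^*\le d\log q$, and $\Delta^*=0$ exactly when $P$ is a Bayesian network of in-degree at most $k$. A DAG is *$\epsilon$-optimal* if $\mathcal S(G)\ge\mathcal S^*-\epsilon$.

A learner repeatedly selects a set $S$ of at most $l$ variables and observes $X_S$ in a fresh copy of $X$. It is *non-adaptive* if it selects all its sets, possibly at random, before seeing any data. Let $N^{\rm ad}_l(d,\epsilon,\tau)$ be the smallest budget of samples with which some learner outputs an $\epsilon$-optimal DAG with probability at least $2/3$, for every $P$ with $\Delta^*\le\tau$. Define $N^{\rm na}_l(d,\epsilon,\tau)$ in the same way for non-adaptive learners.

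## 4. The Minimax Sample Complexity

**Theorem 1.** *Fix $k\ge2$, $q\ge2$ and $l\ge k+1$. Let $d$ be sufficiently large, $2^{-\sqrt d}\le\epsilon\le1/100$ and $0\le\tau\le d$. Then:*

1. $N^{\rm na}_l(d,\epsilon,\tau)=\widetilde\Theta(d^{k+3}/\epsilon^2)$.
2. $N^{\rm ad}_{k+1}(d,\epsilon,\tau)=\widetilde\Theta(d^{k+3}/\epsilon^2)$.
3. $N^{\rm ad}_{k+2}(d,\epsilon,\tau)=\widetilde\Theta((1+\tau)d^{k+2}/\epsilon^2)$.
4. *For $l>k+2$, $N^{\rm ad}_l(d,\epsilon,\tau)$ is $\Omega((\epsilon+\tau)d^{k+2}/\epsilon^2)$ and $\widetilde O((1+\tau)d^{k+2}/\epsilon^2)$.*

The upper bounds in parts 1 and 2 are attained by the naive algorithm (Ben-David and Sabato, 2022). Those in parts 3 and 4 follow from Theorem 4, by stopping PivotBNSL when it exceeds the stated number of samples. The lower bounds follow from Theorems 7 and 12, since both complexities are nondecreasing in $\tau$.

## 5. An Interactive Algorithm: PivotBNSL

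The algorithm uses plug-in estimates of conditional mutual information. The following lemma, proved in Appendix A, shows that their error shrinks with the estimated quantity.

**Lemma 2.** *Let $(A,B,C)$ take values in a product set of size at most $K$. Let $I:=I(A;B\mid C)$, and let $\hat I$ be its plug-in estimate from $n$ samples. For $\eta\in(0,1)$, put $\lambda(n,\eta):=4(K+3)\log^2(6K(n+1)/\eta)$. With probability at least $1-\eta$,*
$$|\sqrt{\hat I}-\sqrt I|\le\sqrt{\lambda(n,\eta)/n}.$$

We always take $K=q^{k+2}$. The lemma also covers conditional entropies, since $H(A\mid C)=I(A;A\mid C)$. Given $\lambda$, define $\mathrm{rad}(x,n):=2\sqrt{\lambda x/n}+\lambda/n$. If $|\sqrt{\hat I}-\sqrt I|\le\sqrt{\lambda/n}$, then
$$|\hat I-I|\le \mathrm{rad}(\hat I,n)\le2\sqrt{\lambda I/n}+3\lambda/n.\tag{1}$$

A *context* is a pair $(i,\Gamma)$ with $i\notin\Gamma$ and $|\Gamma|=k-1$. There are at most $d^k$ contexts. Within a context, each *candidate* $a\notin\Gamma\cup\{i\}$ defines a family $f_a:=\langle i,\Gamma\cup\{a\}\rangle$. For candidates $a,b$, let $I_{ab}:=I(X_i;X_b\mid X_\Gamma,X_a)$. Then
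$$H(f_a)=H(f_b)+I_{ab}-I_{ba}.\tag{2}$$
The last two terms involve only $k+2$ variables.

PivotBNSL maintains bounds $H^-(f)$ and $H^+(f)$ for every family. To *record* $x\pm r$ for $f$ means to replace $H^-(f)$ by $\max(H^-(f),x-r)$ and $H^+(f)$ by $\min(H^+(f),x+r)$. We write
$$\mathcal S^-(G):=-\sum_{f\in G}H^+(f),\qquad \mathcal S^+(G):=-\sum_{f\in G}H^-(f).$$

**Algorithm 1: PivotBNSL**

*Input:* $k\ge1$, $d\ge k+2$, $q$, and $\epsilon,\delta\in(0,1)$. Set $J\leftarrow\lceil\log_2(4d)\rceil$. For stages $t=1,2,\dots$:

1. Set $N\leftarrow2^td$, $\delta_t\leftarrow\delta/2^{t+1}$, $R\leftarrow\lceil\log_2(d^{k+1}/\delta_t)\rceil$ and $\lambda\leftarrow\lambda(N,\delta_t/(3RJd^{k+1}))$. Reset all bounds to $H^-=0$ and $H^+=\log q$.
2. For each family $f$ with fewer than $k$ parents, observe its node set in $N$ samples. Compute the plug-in estimate $\hat h$ of $H(f)$, and record $\hat h\pm\mathrm{rad}(\hat h,N)$ for $f$.
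3. For each context $(i,\Gamma)$, perform $R$ independent *runs*. A run starts with the set $\mathcal A$ of all candidates. It repeats the following *round* $J$ times, or until $\mathcal A$ is empty.
   - Draw a pivot $b$ uniformly from $\mathcal A$, and set $n\leftarrow\lceil N/|\mathcal A|\rceil$.
   - Estimate and record $H(f_b)$ as in step 2, obtaining $\hat h$. Remove $b$ from $\mathcal A$.
   - For each $a\in\mathcal A$, observe $\Gamma\cup\{i,a,b\}$ in $n$ samples, and compute $\hat I_{ab}$ and $\hat I_{ba}$. If $\hat I_{ba}\le\hat I_{ab}$, remove $a$ from $\mathcal A$ and record for $f_a$
   $$\hat h+\hat I_{ab}-\hat I_{ba}\ \pm\ \big(\mathrm{rad}(\hat h,N)+2\,\mathrm{rad}(\hat I_{ab},n)\big).$$
4. Let $\hat G$ maximize $\mathcal S^-$ over $\mathcal G$. If $\max_{G\in\mathcal G}\mathcal S^+(G)\le\mathcal S^-(\hat G)+\epsilon$, return $\hat G$.

A candidate leaves $\mathcal A$ as soon as it meets a pivot that looks at least as good. Its family can still appear in the output.

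**An example.** Suppose that the candidates are copies of one bit, each flipped with probability $1/d$. Estimating $H(f_a)$ directly to accuracy $\epsilon/d$ generally takes about $d^2/\epsilon^2$ samples per candidate. However, $I_{ab}=O(\log(d)/d)$. By (1) and (2), only the pivot needs that many samples, and each other candidate needs $\widetilde O(d/\epsilon^2)$. Section 7 shows that the same saving is available in every network of in-degree $k$.

**The computational complexity of PivotBNSL.** Each stage makes two calls to a maximizer of a decomposable score over $\mathcal G$. This problem is NP-hard in general (Chickering, 1996), and the naive algorithm solves it as well. All other operations take time nearly linear in the number of samples. No equivalence classes are enumerated.

## 6. Correctness of PivotBNSL

Let $\mathcal E$ be the event that, in every stage, every plug-in estimate satisfies $|\sqrt{\hat I}-\sqrt I|\le\sqrt{\lambda/n}$, where $n$ is its sample size.

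**Theorem 3.** *The event $\mathcal E$ has probability at least $1-\delta/2$. On $\mathcal E$, any DAG returned by PivotBNSL is $\epsilon$-optimal.*

*Proof.* A stage computes at most $d^k$ estimates in step 2, and at most $2d$ in each of at most $RJd^k$ rounds. The total is at most $3RJd^{k+1}$. Each estimate uses at most $N$ samples, whose number and observed set are fixed before they are drawn. By Lemma 2 and a union bound, stage $t$ violates $\mathcal E$ with probability at most $\delta_t$. These probabilities sum to at most $\delta/2$.

Assume $\mathcal E$. The directly estimated intervals are valid by (1). An interval is recorded for a non-pivot $a$ only when $\hat I_{ba}\le\hat I_{ab}$, in which case $\mathrm{rad}(\hat I_{ba},n)\le\mathrm{rad}(\hat I_{ab},n)$. It is therefore valid by (1) and (2). Hence $\mathcal S^-\le\mathcal S\le\mathcal S^+$ on all DAGs, and the stopping rule gives
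$$\mathcal S(\hat G)\ge\mathcal S^-(\hat G)\ge\max_G\mathcal S^+(G)-\epsilon\ge\mathcal S^*-\epsilon.\qquad\blacksquare$$

## 7. The Sample Complexity of PivotBNSL

**Theorem 4.** *For every distribution $P$, with probability at least $1-\delta$, PivotBNSL returns an $\epsilon$-optimal DAG after observing at most $k+2$ variables in each of*
$$O\!\left(\frac{(1+\Delta^*)\,d^{k+2}}{\epsilon^2}\,\log^5\frac{d}{\epsilon\delta}\right)$$
*samples.*

The proof rests on two lemmas. Define the *residual information* of a family $f=\langle i,\Pi\rangle$ as
$$w(f):=\sum_{b\ne i}I(X_i;X_b\mid X_\Pi).$$
It can be of order $d$, even for a family of the true network. The first lemma shows that it is small on average over any DAG that fits well.

**Lemma 5.** *For every $G\in\mathcal G$, $\ \sum_{f\in G}w(f)\le d\,(\log q+\Delta(G))$.*

*Proof.* Fix $b$, and let $\Pi_i$ be the parent set of $i$ in $G$. The chain rule along a topological order of $G$, and the fact that conditioning reduces entropy, give
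$$\sum_{i\ne b}H(X_i\mid X_{\Pi_i},X_b)\ge H(X\mid X_b)\ge H(X)-\log q.$$
Also, $\sum_{i\ne b}H(X_i\mid X_{\Pi_i})\le H(X)+\Delta(G)$. Subtracting gives $\sum_{i\ne b}I(X_i;X_b\mid X_{\Pi_i})\le\log q+\Delta(G)$. Now sum over $b$. ∎

The second lemma shows that the residual information controls the accuracy reached for each family.

**Lemma 6.** *With probability at least $1-\delta$, the event $\mathcal E$ holds, and at the end of every stage, every family $f$ satisfies*
$$H^+(f)-H^-(f)\le4\sqrt{\frac{\lambda\log q}{N}}+16\sqrt{\frac{\lambda J\,w(f)}{N}}+\frac{14\lambda d}{N}.$$

*Proof.* For families with fewer than $k$ parents, the bound follows from $\hat h\le\log q$. Otherwise, write $f=f_a$ in some context, and consider one run in this context. Let $\mathcal A_j$ be the active set at the start of round $j$, and let $b_j$ be its pivot.

We first show that the active set halves in expectation. Given $\mathcal A_j$, let $\pi_{cb}$ be the probability that $c$ survives when the pivot is $b$. This is the probability that $\hat I_{bc}>\hat I_{cb}$. Exchanging $b$ and $c$ changes neither the observed set nor the sample size, so $\pi_{cb}+\pi_{bc}\le1$. The expected number of survivors is thus
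$$\frac1{|\mathcal A_j|}\sum_{c\ne b}\pi_{cb}\le\frac{|\mathcal A_j|}2.$$
Therefore, $a$ survives all $J$ rounds with probability at most $d2^{-J}\le1/4$.

Next, let $\Xi:=\sum_j|\mathcal A_j|\,I_{ab_j}$, summed over the rounds of the run, where $I_{aa}=0$. Since the pivot is uniform, the conditional expectation of each term is $\sum_{b\in\mathcal A_j}I_{ab}\le w(f)$. By Markov's inequality, $\Xi>4Jw(f)$ with probability at most $1/4$.

Call the run *good* for $f$ if it removes $a$ and $\Xi\le4Jw(f)$. This has probability at least $1/2$. The probability that some family has no good run in stage $t$ is at most $d^{k+1}2^{-R}\le\delta_t$. Together with Theorem 3, this shows that with probability at least $1-\delta$, the event $\mathcal E$ holds and every family with $k$ parents has a good run in every stage.

Suppose that a good run removes $a$ in round $j$. If $a$ is the pivot, the bound is immediate. Otherwise, $1/n\le|\mathcal A_j|/N\le d/N$ and $I_{ab_j}/n\le\Xi/N$. By (1), the recorded radius is at most
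$$2\sqrt{\lambda\log q/N}+\lambda/N+4\sqrt{\lambda\Xi/N}+6\lambda d/N.$$
The claim follows from $\Xi\le4Jw(f)$. ∎

*Proof of Theorem 4.* Assume the event of Lemma 6. Consider a stage in which $x:=d\sqrt{\lambda J/N}\le1$. Sum the bound of Lemma 6 over the families of a DAG $G$. By the Cauchy–Schwarz inequality and Lemma 5,
$$\mathcal S^+(G)-\mathcal S^-(G)\le20x\sqrt{\log q+\Delta(G)}+14x^2\le\alpha\sqrt{1+\Delta(G)},\tag{3}$$
where $\alpha:=(20\sqrt{1+\log q}+14)\,x$. This holds for all $G$ simultaneously.

Let $y:=\mathcal S^*-\mathcal S(G)=\Delta(G)-\Delta^*\ge0$. By (3),
$$\mathcal S^+(G)\le\mathcal S^*-y+\alpha\sqrt y+\alpha\sqrt{1+\Delta^*}\le\mathcal S^*+\alpha^2/4+\alpha\sqrt{1+\Delta^*}.$$
Applying (3) to an optimal DAG gives $\mathcal S^-(\hat G)\ge\mathcal S^*-\alpha\sqrt{1+\Delta^*}$. Hence the algorithm stops once $3\alpha\sqrt{1+\Delta^*}\le\epsilon$, a condition that also implies $x\le1$.

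Put $\Lambda:=\log(d/(\epsilon\delta))$. Since $\lambda=O(\log^2(N/\delta))$, the last stage has $N=O((1+\Delta^*)d^2\Lambda^3/\epsilon^2)$ and $R,J=O(\Lambda)$. A round uses at most $3N$ samples, so a stage uses at most $4RJd^kN$. These bounds grow geometrically, which gives the stated total. The output is $\epsilon$-optimal by Theorem 3. ∎

## 8. Lower Bounds for Adaptive Learners

**Theorem 7.** *Under the assumptions of Theorem 1,*
$$N^{\rm ad}_{k+1}(d,\epsilon,0)=\Omega\Big(\frac{d^{k+3}}{\epsilon^2}\Big),\qquad N^{\rm ad}_{k+2}(d,\epsilon,0)=\Omega\Big(\frac{d^{k+2}}{\epsilon^2}\Big),\qquad N^{\rm ad}_{l}(d,\epsilon,\tau)=\Omega\Big(\frac{(\epsilon+\tau)d^{k+2}}{\epsilon^2}\Big).$$

All our constructions use binary variables, and are padded to $d$ variables with constants.

We first need a way to hide a computation inside a fully observable network. A *circuit* is an acyclic arrangement of two-input NAND gates. Each input is *public* or *secret*, and the secret inputs are independent uniform bits. Some gate wires are declared *public outputs*. The circuit is part of a generative model with further *outside* variables, which may determine its public inputs or depend on its wires. The outside variables, public inputs and public outputs together are the *public variables*. The following lemma is proved in Appendix B.

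**Lemma 8 (masking).** *Fix $l$. In a circuit with $g$ wires, the non-public wires can be replaced by $O(g)$ auxiliary binary variables, without changing the law of the public variables, so that the following hold.*

1. *Each auxiliary variable or public output is either an independent uniform bit, or a function of at most two earlier auxiliary variables or public inputs. Every original wire is a function of the auxiliary variables.*
2. *To each set $S$ of at most $l$ variables corresponds a set $\bar S$ of at most $|S|$ public variables, with the same outside variables as $S$. The law on $S$ is the image of the law on $\bar S$ under a Markov kernel. Both $\bar S$ and the kernel depend only on $S$ and the circuit.*

**The pools.** Let $n=2^\nu$ be the largest power of two below $cd$, for a small constant $c$. Put $m:=\lfloor n/(2k)\rfloor$ and $\beta:=1/(3k)$. Choose $\gamma\in[8\epsilon/(\beta m),16\epsilon/(\beta m)]$ such that $\gamma/\beta$ is a power of $1/2$. Thus $\gamma=\Theta(\epsilon/d)$.

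A *pool* consists of signs $Y_{s,a}\in\{\pm1\}$, for groups $s\in[k]$ and indices $a\in\mathbb F_2^\nu$. It is generated from a switch $W\sim\mathrm{Bernoulli}(p)$, uniform signs $U_1,\dots,U_k$, and a uniform $\rho\in\mathbb F_2^\nu$, all independent. If $W=1$, the $Y_{s,a}$ are independent and uniform. There are two versions, each with a collection $\mathcal T$ of *tuples* of the form $T=\{Y_{1,a_1},\dots,Y_{k,a_k}\}$.

- **Plain pool.** Here $p:=\gamma/\beta+\tau/(4d)$. If $W=0$, then $Y_{s,a}=U_s$. The collection $\mathcal T$ contains all $n^k$ tuples. The network variables are $W$ and the $Y_{s,a}$. We let $\bar S:=S$.
- **Coded pool.** Here $p:=\gamma/\beta$. If $W=0$, then $Y_{s,a}=U_s(-1)^{\langle a,\rho\rangle}$. The collection $\mathcal T$ contains the $n^{k-1}$ tuples with $a_1+\dots+a_k=0$. We generate this pool by a circuit whose inputs are secret and whose public outputs are the $Y_{s,a}$, and apply Lemma 8. In particular, $W$ is not public.

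In the coded pool, $W$ is an AND of $\log_2(1/p)=O(\sqrt d)$ secret bits. The rest of the circuit has $O(n)$ wires, so everything fits in $d$ variables when $c$ is small. In both versions $p\le1/2$ for large $d$, and the pool is a Bayesian network of in-degree two. For the plain pool, take $W$ and the $Y_{s,0}$ as roots, and give every other $Y_{s,a}$ the parents $W$ and $Y_{s,0}$.

Let $\chi_T$ be the product of the signs in $T$, and let $U:=U_1\cdots U_k$. When $W=0$, we have $\chi_T=U$ for every $T\in\mathcal T$.

**The leaves.** Let $\theta=(T_1,\dots,T_m)$, where each $T_i$ is in $\mathcal T$ or is the symbol $\bot$, and the tuples are pairwise disjoint. The distribution $P_\theta$ adds to the pool $m$ signs $Z_1,\dots,Z_m$, called *leaves*. They are conditionally independent given everything above, with conditional means
$$\begin{cases}\beta U& W=0,\\ (\gamma/p)\,\chi_{T_i}& W=1,\ T_i\ne\bot,\\ 0& W=1,\ T_i=\bot.\end{cases}$$
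Call $\theta$ *full* if it has no $\bot$. Let $\theta^{(i)}$ be $\theta$ with $T_i$ replaced by $\bot$.

If $\theta$ is full and $p=\gamma/\beta$, the mean of $Z_i$ is always $\beta\chi_{T_i}$, so $\Delta^*=0$. For the plain pool in general, compare $P_\theta$ with the network that has the same pool and leaf means $\beta\chi_{T_i}$. With $p':=\tau/(4d)\le p$, we have $\beta-\gamma/p=\beta p'/p$. Bounding KL by $\chi^2$ for each leaf gives
$$\Delta^*\le mp\,\frac{(\beta p'/p)^2}{1-\beta^2}\le mp'\le\tau.$$

We say that $S$ *covers* $i$ if $\{Z_i\}\cup T_i\subseteq\bar S$. The next lemma shows that only such sets carry information about $T_i$, and that they carry little.

**Lemma 9.** *Let $T_i\ne\bot$ and $|S|\le l$, and put $D:=\mathrm{KL}(P_{\theta^{(i)},S}\,\|\,P_{\theta,S})$.*

1. *If $S$ does not cover $i$, then $D=0$.*
2. *In all cases, $D\le2\gamma^2/p$.*
3. *If the pool is plain and $|S|\le k+1$, or coded and $|S|\le k+2$, then $D\le4^{k+2}\gamma^2$.*

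*Proof.* By Lemma 8 and data processing, it suffices to consider the laws on $\bar S$.

For part 1, the laws agree if $Z_i\notin\bar S$, and they always agree given $W=0$. Suppose that $W=1$ and that some member of $T_i$ lies outside $\bar S$. This member belongs to no other tuple of $\theta$. Averaging over it makes $Z_i$ uniform and independent of the rest of $\bar S$, as it is under $\theta^{(i)}$.

For part 2, the divergence between the entire models is at most $p(\gamma/p)^2/(1-\beta^2)$.

For part 3, we may assume that $S$ covers $i$. In the plain case $\bar S=\{Z_i\}\cup T_i$. In the coded case, $\bar S$ may contain one more leaf or pool sign. In both cases, the pool signs in $\bar S$ are jointly uniform. This is clear given $W=1$. Given $W=0$, the signs in $T_i$ are uniform and independent of $\rho$, and an extra sign equals $Y_{s,a_s}(-1)^{\langle a+a_s,\rho\rangle}$ for some $a\ne a_s$. Each leaf takes each value with conditional probability at least $1/4$. So every configuration of $\bar S$ has probability at least $4^{-(k+2)}$. The two laws are within $\gamma$ in $\ell_1$, and the claim follows by bounding KL by $\chi^2$. ∎

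A DAG *finds* $i$ if the node set of one of its families covers $i$. The next lemma applies to all DAGs, including those that orient edges differently from the construction.

**Lemma 10.** *If $\theta$ is full, then every $\epsilon$-optimal DAG for $P_\theta$ finds at least $m/2$ indices.*

*Proof.* Let $G$ be $\epsilon$-optimal, and let $u$ be the number of indices that it does not find. We show that $\epsilon\ge(u-k)\beta\gamma/2$, which gives $u\le k+m/4\le m/2$. Let $\varphi(\mu)$ be $\log2$ minus the entropy of a sign with mean $\mu$. For $\mu\ge0$ we have $\varphi'(\mu)=\operatorname{artanh}\mu\ge\mu$, so $\varphi(\mu)\ge\mu^2/2$.

*Coded pool.* Obtain $\theta'$ by replacing the $u$ tuples that were not found by $\bot$. Applying Lemma 9(1) repeatedly, every family of $G$ has the same marginal under $\theta$ and $\theta'$. The auxiliary variables determine $W$, $U$ and the pool, so each replacement raises the joint entropy by $p\varphi(\beta)\ge\beta\gamma/2$. Since $P_\theta$ has zero misfit,
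$$\mathcal S_\theta(G)=\mathcal S_{\theta'}(G)\le-H_{\theta'}(X)\le-H_\theta(X)-u\beta\gamma/2=\mathcal S^*_\theta-u\beta\gamma/2.$$

*Plain pool.* Use the subscript $\bot$ for the model in which all entries are $\bot$. A family that covers no index has the same entropy under $\theta$ and $\bot$. A family that covers $i$ has node set exactly $\{Z_i\}\cup T_i$, and by acyclicity a DAG has at most one such family. The law on this set is $2^{-k-1}(1+\mu Z_i\chi_{T_i})$, where $\mu=\mu_0:=(1-p)\beta$ under $\bot$, and $\mu=\mu_0+\gamma$ under $\theta$. Whichever variable is the child, its conditional entropy is $\log2-\varphi(\mu)$. Thus, for every DAG $G'$,
$$\mathcal S_\theta(G')=\mathcal S_\bot(G')+g\cdot\#\{i:G'\text{ finds }i\},\qquad g:=\varphi(\mu_0+\gamma)-\varphi(\mu_0)\ge\beta\gamma/2.\tag{4}$$
It now suffices to exhibit a DAG that is optimal for $P_\bot$ and finds at least $m-k$ indices, since (4) then gives $\epsilon\ge(u-k)g$.

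Take any optimal DAG for $P_\bot$, with a topological order. Whenever a variable has $j$ leaves among its parents, replace them by the first $j$ leaves in the order. This respects the order. It also preserves the score, since under $P_\bot$ the leaves are exchangeable given the other variables. Now at least $m-k$ leaves have no children. Give each such $Z_i$ the parents $T_i$, which creates no cycle.

This last step does not lower the score. With any tuple as parents, the conditional mean of $Z_i$ has absolute value $\mu_0\ge\beta/2$. Any other set $\Pi$ of at most $k$ variables misses an entire group. Given $W=0$, its pool signs are then independent of $U$, and its leaves can move the conditional mean of $U$ to at most $\tanh(k\operatorname{artanh}\beta)\le k\beta$ in absolute value. Given $W=1$, the conditional mean of $Z_i$ is zero. Hence $|\mathbb E_\bot[Z_i\mid X_\Pi]|\le k\beta^2=\beta/3$, so $\Pi$ is worse than a tuple. ∎

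The last lemma bounds the cost of finding many tuples.

**Lemma 11.** *Suppose that the divergence $D$ in Lemma 9 is at most $\kappa$ for all $\theta$, $i$ and $|S|\le l$. A learner that succeeds with probability $2/3$ on every full $\theta$ needs $N=\Omega(d\,|\mathcal T|/\kappa)$ samples.*

*Proof.* Draw $\theta$ uniformly among the full vectors. By averaging, we may take the learner to be deterministic, with success probability at least $2/3$ under this prior. Put $B:=8lN/m$ and $B':=8(k+1)d/m=O(1)$. Let $E_i$ be the event that:

- the output finds $i$;
- at most $B$ observed sets contain $Z_i$;
- at most $B'$ output families contain $Z_i$.

Each of the last two conditions fails for at most $m/8$ indices. By Lemma 10, success implies that at least $m/4$ of the events $E_i$ occur. Hence $\Pr(E_i)\ge1/6$ for some $i$. Fix this $i$, and fix the other tuples so that the inequality still holds.

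Each pool sign lies in a $1/n$ fraction of $\mathcal T$, and the other tuples occupy at most $n/2$ signs. So $T_i$ is uniform on a set $\mathcal T'$ with $|\mathcal T'|\ge|\mathcal T|/2$. Modify the learner to abort rather than observe $Z_i$ more than $B$ times. This does not affect $E_i$.

Let $\mathbb P_T$ be the law of the transcript when $T_i=T$, and let $\mathbb Q$ be its law when $T_i=\bot$. Let $E_i(T)$ be the set of transcripts on which $E_i$ holds when $T_i=T$. An output family covers $i$ for at most one value of $T$. An observed set does so for at most $2^l$ values, and only if it contains $Z_i$. By Lemma 9(1) and the chain rule,
$$\sum_{T\in\mathcal T'}\mathbb Q(E_i(T))\le B',\qquad \sum_{T\in\mathcal T'}\mathrm{KL}(\mathbb Q\|\mathbb P_T)\le2^lB\kappa.$$
Pinsker's and Jensen's inequalities give
$$\frac16\le\frac{2B'}{|\mathcal T|}+\sqrt{\frac{2^lB\kappa}{|\mathcal T|}}.$$
Since $|\mathcal T|\ge n=\Omega(d)$, the first term tends to zero. Thus $B=\Omega(|\mathcal T|/\kappa)$, and $N=mB/(8l)$ is as claimed. ∎

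*Proof of Theorem 7.* Apply Lemma 11 with the bounds of Lemma 9 in three cases.

- For $l=k+1$, use the plain pool with $\tau=0$. Then $|\mathcal T|=\Theta(d^k)$ and $\kappa=O(\epsilon^2/d^2)$.
- For $l=k+2$, use the coded pool. Then $|\mathcal T|=\Theta(d^{k-1})$ and $\kappa=O(\epsilon^2/d^2)$.
- For general $l$ and $\tau$, use the plain pool. Then $|\mathcal T|=\Theta(d^k)$ and $\kappa=2\gamma^2/p=O(\epsilon^2/(d(\epsilon+\tau)))$. ∎

## 9. A Lower Bound for Non-Adaptive Learners

**Theorem 12.** *Under the assumptions of Theorem 1,*
$$N^{\rm na}_l(d,\epsilon,0)=\Omega\!\left(\frac{d^{k+3}}{\epsilon^2\log^{k+3}(d/\epsilon)}\right).$$

The construction consists of independent blocks, each hiding a bit $\sigma\in\{0,1\}$. Let $p\le1/2$ be a power of $1/2$, and let $\chi(y)$ be the product of the coordinates of $y$. A block has public variables $Y^0,Y^1\in\{\pm1\}^k$, signs $Z_1,\dots,Z_{2l}$, and a bit $V$, generated as follows.

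1. $Y^\sigma$ is uniform. Given $Y^\sigma$, the $Z_j$ are independent with mean $\chi(Y^\sigma)/2$.
2. A circuit with public inputs $Z_j$ computes the AND $W$ of $\log_2(1/p)$ secret bits. Its public output $V$ equals 1 if $W=1$ or $\sum_jZ_j=0$, and equals 0 otherwise.
3. If $V=0$, then $Y^{1-\sigma}=Y^\sigma$. If $V=1$, then $Y^{1-\sigma}$ is a fresh uniform vector.

We mask the circuit using Lemma 8, and call the resulting law $Q_\sigma$. It is a Bayesian network of in-degree at most $k$ with $O(\log(1/p))$ variables. The next lemma shows that the two laws differ by order $p$, while their small marginals differ only by order $p^2$.

**Lemma 13.** *The block laws have the following properties.*

1. *If $|S|\le k$, then $Q_{0,S}=Q_{1,S}$.*
2. *If $|S|\le l$, the KL divergence between $Q_{0,S}$ and $Q_{1,S}$ is $O(p^2)$ in both directions.*
3. *$\sum_x\sqrt{Q_0(x)Q_1(x)}\le1-p/30$.*

*Proof.* Given $W=0$, the law of the public variables does not depend on $\sigma$. Indeed, if $\sum_jZ_j\ne0$, then $Y^0=Y^1$. Each configuration with $\sum_jZ_j=0$ and $V=1$ has conditional probability $c_0:=4^{-k}(3/16)^l$, whatever the values of $Y^0$ and $Y^1$. For parts 1 and 2, we may pass to $\bar S$ by Lemma 8.

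Given $W=1$, we have $V=1$ and $(Y^0,Y^1)$ is uniform. If $|\bar S|\le k$, then either $\bar S$ contains no $Z_j$, or it contains at most $k-1$ coordinates of $(Y^0,Y^1)$. In the latter case, these coordinates are independent of $\chi(Y^\sigma)$. In both cases the law on $\bar S$ does not depend on $\sigma$. This proves part 1.

For part 2, the two laws on $\bar S$ are within $2p$ in $\ell_1$, and they differ only on configurations that are possible given $W=1$. Such a configuration fixes at most $l$ of the $2l$ signs $Z_j$. It therefore extends to a configuration with $\sum_jZ_j=0$ and $V=1$, so its probability is at least $c_0/2$ under both laws. Hence $\chi^2\le8p^2/c_0$.

For part 3, $W$ is a function of the block. Given $W=1$, the sign $Z_1\chi(Y^0)$ has mean $1/2$ under $Q_0$ and mean $0$ under $Q_1$. By data processing, the sum is at most $1-p+p(\sqrt{3/8}+\sqrt{1/8})\le1-p/30$. ∎

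Let $M=\Theta(\log(d/\epsilon))$ bound the block size for all $p\ge\epsilon/d$. Put $m:=\lfloor d/M\rfloor=\Omega(\sqrt d)$, and choose $p\in[3000\epsilon/m,6000\epsilon/m]$ to be a power of $1/2$. For $\sigma\in\{0,1\}^m$, let $P_\sigma:=Q_{\sigma_1}\otimes\dots\otimes Q_{\sigma_m}$. We next show that a good DAG nearly determines $\sigma$.

**Lemma 14.** *If one DAG is $\epsilon$-optimal for both $P_\sigma$ and $P_{\sigma'}$, then $\sigma$ and $\sigma'$ differ in at most $m/10$ coordinates.*

*Proof.* Let $G$ be such a DAG, with parent sets $\Pi_i$. Let $\omega$ be a fair bit, and draw $X$ from $P_\sigma$ or $P_{\sigma'}$ according to $\omega$. Both distributions have zero misfit, so
$$\sum_iH(X_i\mid X_{\Pi_i},\omega)\le H(X\mid\omega)+\epsilon.$$
Also, $H(X)\le\sum_iH(X_i\mid X_{\Pi_i})$. Combining the two inequalities gives
$$I(\omega;X)\le\epsilon+\sum_iI(\omega;X_i,X_{\Pi_i}).$$
By convexity, each summand is at most the larger of the two KL divergences between the marginals on that family. This is $O(p^2)$, by Lemma 13(2) and the independence of the blocks. Since $dp^2=O(\epsilon^2M^2/d)=O(\epsilon\log^2(d)/d)$, we get $I(\omega;X)\le2\epsilon$ for large $d$.

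Now let $\bar P$ be the law of $X$, and suppose that more than $m/10$ coordinates differ. By Lemma 13(3),
$$I(\omega;X)=\tfrac12\mathrm{KL}(P_\sigma\|\bar P)+\tfrac12\mathrm{KL}(P_{\sigma'}\|\bar P)\ge\tfrac14\|\sqrt{P_\sigma}-\sqrt{P_{\sigma'}}\|_2^2\ge\tfrac12\big(1-e^{-pm/300}\big).$$
The right side is at least $\tfrac12(1-e^{-10\epsilon})>2\epsilon$, a contradiction. ∎

*Proof of Theorem 12.* Draw $\sigma$ uniformly, and relabel the $d$ variables by an independent uniform permutation $\pi$. By averaging, we may assume that the learner is deterministic, with fixed sets $S_1,\dots,S_N$.

Given $\pi$ and the output $\hat G$, let $\hat\sigma$ be any vector for which $\hat G$ is $\epsilon$-optimal, or an arbitrary vector if there is none. By Lemma 14, the expected fraction of wrong coordinates in $\hat\sigma$ is at most $\frac23\cdot\frac1{10}+\frac13=\frac25$. So $\Pr(\hat\sigma_j\ne\sigma_j)\le2/5$ for some $j$.

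Fix $\pi$ and the other bits, and let $D$ be the KL divergence between the transcripts for $\sigma_j=0$ and $\sigma_j=1$. By Lemma 13, $D$ is at most $O(p^2)$ times the number of sets $S_t$ that contain at least $k+1$ variables of block $j$. Averaging over $\pi$,
$$\mathbb E D\le O(p^2)\,N\binom l{k+1}(M/d)^{k+1}.$$
Pinsker's and Jensen's inequalities give $2/5\ge\frac12(1-\sqrt{\mathbb ED/2})$, so $\mathbb ED\ge2/25$. Since $p=O(\epsilon M/d)$, we obtain $N=\Omega((d/M)^{k+3}/\epsilon^2)$. ∎

## 10. Discussion

With $k+1$ observed variables, some assumption beyond correctness of the model, such as stability, is necessary for a polynomial improvement over the naive algorithm. With $k+2$ variables, correctness of the model is enough, and the worst-case gain is $d/(1+\Delta^*)$ up to logarithmic factors. Particular distributions can allow larger gains, as the stable distributions of Ben-David and Sabato show.

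One regime of Theorem 1 is not settled. For $l\ge k+3$, our adaptive bounds differ by a factor of $(1+\tau)/(\epsilon+\tau)$, apart from logarithms. They match whenever $\tau$ or $\epsilon$ is bounded below by a constant. We do not know whether a second extra variable gives a further gain on exact networks at high accuracy.

Our lower bounds also require $k\ge2$ and a fixed $l$, and they use conditional probabilities equal to zero or one. The minimax rates for trees, for strictly positive networks, and for observation sizes that grow with $d$ are not determined here.

## Appendix A. Convergence of the plug-in conditional mutual information

*Proof of Lemma 2.* Put $L:=\log(6K(n+1)/\eta)\ge2$. Let $P$ and $\hat P$ be the true and empirical laws of $(A,B,C)$, and let $\hat{\mathbb E}$ denote the empirical mean. Define
$$\ell:=-\log P(A\mid C),\quad \ell':=-\log P(A\mid B,C),\quad \xi:=\ell-\ell',\quad\bar\xi:=\min(\ell,L)-\min(\ell',L).$$
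Then $\mathbb E\xi=I$ and $\mathbb Ee^{-\xi}\le1$.

*Truncation.* Each of $\ell,\ell'$ exceeds $x$ with probability at most $Ke^{-x}$. Integrating the tails gives $|\mathbb E\bar\xi-I|\le Ke^{-L}\le1/n$. Moreover, $\bar\xi=\xi$ on all $n$ samples, except with probability $2nKe^{-L}\le\eta/3$.

*Variance.* For every real $x$,
$$\min(x^2,L^2)\le(2+L)(x+e^{-x}-1).$$
For $x\le0$, this follows from $e^{-x}\ge1-x+x^2/2$. For $0\le x\le L$, it follows from $e^{-x}\ge(2-x)/(2+x)$. For $x>L$, it follows by monotonicity. Since $|\bar\xi|\le\min(|\xi|,L)$, we get $\mathbb E\bar\xi^2\le2LI$. By Bernstein's inequality, except with probability $2e^{-L}\le\eta/3$,
$$|\hat{\mathbb E}\bar\xi-\mathbb E\bar\xi|\le2L\sqrt{I/n}+4L^2/(3n).$$

*Plug-in error.* The plug-in conditional entropies of $A$ given $C$, and of $A$ given $(B,C)$, equal $\hat{\mathbb E}\ell-D$ and $\hat{\mathbb E}\ell'-D'$. Here $D$ and $D'$ are the corresponding conditional KL divergences of $\hat P$ from $P$. Both lie in $[0,\mathrm{KL}(\hat P\|P)]$, so $|\hat I-\hat{\mathbb E}\xi|\le\mathrm{KL}(\hat P\|P)$. The method of types gives
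$$\Pr(\mathrm{KL}(\hat P\|P)>x)\le(n+1)^Ke^{-nx}$$
(Cover and Thomas, 2006, Theorem 11.2.1). For $x=(K+1)L/n$, this is at most $e^{-L}\le\eta/3$.

Combining the three steps, with probability at least $1-\eta$,
$$|\hat I-I|\le u\sqrt I+u^2,\qquad u:=L\sqrt{(K+3)/n}.$$
Thus $\hat I\le(\sqrt I+u)^2$. If $\sqrt I\ge2u$, then also $\hat I\ge(\sqrt I-2u)^2$. In all cases, $|\sqrt{\hat I}-\sqrt I|\le2u=\sqrt{\lambda(n,\eta)/n}$. ∎

## Appendix B. Proof of the masking lemma

*Proof of Lemma 8.* We use additive secret sharing, following the idea of Ishai et al. (2003). All sums are in $\mathbb F_2$, and $r:=2l+1$. Each wire $v$ receives a matrix $M^v$ with $r$ columns. Its column sums $v_1,\dots,v_r$ are the *shares* of $v$, and they add up to $v$.

- For a secret input, $M^v$ is one row of independent uniform bits, whose sum defines $v$.
- For a public input, $M^v$ is one row with prescribed sum $v$.
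- For a gate $v=1+ab$, there is a row for each $(j,j')\in[r]^2$. Its prescribed sum is $a_jb_{j'}$, plus 1 if $j=j'=1$. These sums add up to $v$.

A row with prescribed sum $c$ consists of $r-1$ fresh uniform bits and a last entry, obtained by adding these bits to $c$ one at a time. Column sums are also accumulated one term at a time, and so is each public output from its shares. The auxiliary variables are the entries, the prescribed sums of the gate rows, the shares, and all partial sums. There are $O(g)$ of them, and part 1 holds.

To define $\bar S$, we charge some variables to public variables. Each public variable is charged to itself. The variables used to form the matrix of a public input are charged to that input. The partial sums in the final summation of a public output are charged to that output. Let $\bar S$ consist of the public variables to which members of $S$ are charged.

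We now reveal information that determines all the circuit variables in $S$.

- For a public input in $\bar S$, reveal its matrix.
- For a public output in $\bar S$, reveal its shares.
- For an uncharged member of $S$ used to form row $(j,j')$ of a gate $1+ab$, reveal that row, column $j$ of $M^a$, and column $j'$ of $M^b$.
- Any other uncharged member of $S$ is a function of one column. Reveal that column.

The last two rules reveal at most $2l$ columns. So every matrix, other than that of a public input in $\bar S$, has a column that no rule reveals as a column. Call such a column *free*.

Condition on all wire values and outside variables. The matrices are then generated in circuit order, each uniformly subject to its row sums. We claim that the law of the revealed part of $M^v$, given the earlier matrices, depends only on the earlier revealed parts and on $X_{\bar S}$.

This is clear for a public input in $\bar S$. For any other wire, the sums of the revealed rows are determined by earlier revealed columns. Let $c,c'$ be two vectors of row sums that agree on the revealed rows, and that have the same total if $v\in\bar S$. Adding $c+c'$ to a free column is a bijection from the matrices with row sums $c$ to those with row sums $c'$. It preserves all revealed rows and columns. If $v\in\bar S$, it also preserves all shares. This proves the claim.

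By induction over the wires, the conditional law of everything revealed depends only on $X_{\bar S}$, through a kernel determined by $S$ and the circuit. This proves part 2. ∎
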